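# Generic identification and efficient estimation in a single-index model with bounded endogenous variables, an exogenous regressor and a binary instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single-index model with one continuous exogenous regressor, any number of continuous endogenous regressors, and an excluded instrument that may be binary. Completeness then fails, and no first-stage equation is imposed. The endogenous regressors are assumed to have a smooth density on a fixed interval or smooth strongly convex body, with power behaviour at the boundary. We consider the coefficients for which the instrument distinguishes the two extreme points of this support, and for which the endogenous part of the index has a shorter range than the exogenous part. Within this set, the coefficients and any given smooth, nowhere flat link are globally identified for almost every such density. The coefficients can then be estimated efficiently at the root-$n$ rate, and the link at a polynomial rate that is minimax. For a binary instrument the range condition is sharp: when the inequality is reversed, the link is never identified.

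**Key Words:** Discrete instrument; endogeneity; identification; ill-posed inverse problem; semiparametric efficiency; single-index model.

**Running Title:** Single-index models with a binary instrument

## 1 Introduction

This paper asks whether a single-index regression can be identified and estimated when some regressors are continuous and endogenous, but the only excluded instrument is discrete. Lotteries, eligibility rules and policy changes all produce instruments with few values. Such an instrument can identify a linear model. In general it cannot identify a nonparametric one, because it supplies too few equations.

As an illustration, let $Y$ be a health outcome, $S$ the age of a patient, and $X\in[0,1]$ the fraction of a prescribed dose that the patient takes. The dose depends on unobserved health and is therefore endogenous. A randomly assigned reminder $B$ provides a binary instrument. One would like to estimate the dose-response curve without specifying its shape, and without modelling how patients choose their dose.

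The model we work with is
$$Y=h_0(S+X^\top\vartheta)+U,\qquad \mathbb E(U\mid W)=0,\qquad W=(S,B).\tag{1}$$
Here $S\in[0,1]$ is exogenous, $X\in\mathbb R^k$ is endogenous, and $B\in\{1,\dots,q\}$ with $q\ge2$. The link $h_0$ and the vector $\vartheta$ are unknown.

Root-$n$ estimators for endogenous index models were obtained by Ai & Chen (2003), using sieves, and by Birke, Van Bellegem & Van Keilegom (2017), using Tikhonov regularization. Both papers assume that the model is identified and that a matrix involving the unknown link has full rank. Chen et al. (2014) derive local identification from such a rank assumption. Birke et al. justify identification by the completeness condition of Newey & Powell (2003), and also require a source condition. In model (1) completeness always fails, because a function of $(S,X)$ is subject to only $q$ equations for each value of $S$.

We show that the exogenous regressor can take the place of completeness. Suppose that $X$ has a fixed bounded convex support and a smooth density, as specified in (A.1) below. Let $\ell(\theta)$ be the length of the range of $X^\top\theta$. Call $\theta$ *relevant* if the law of $B$ given $(S,X)$ differs between the two points at which $X^\top\theta$ is extreme. Among relevant coefficients we obtain the following results.

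1. If $\ell(\theta)<1$, the instrumental variable operator has a finite-dimensional kernel and leaves infinitely many overidentifying restrictions. Its degree of ill-posedness is an explicit number $\nu$, equal to $(k+1)/2$ when the density is positive and finite on the boundary.
2. Within $\{\ell<1\}$, every smooth, nowhere flat link is identified together with $\vartheta$, and the information for $\vartheta$ is nonsingular, for almost every density. One binary instrument suffices for any $k$.
3. In that case $\vartheta$ can be estimated efficiently. A link with $\beta\ge2$ derivatives can be estimated at the minimax rate $n^{-\beta/(2\beta+2\nu+1)}$.
4. If $B$ is binary and $\ell(\vartheta)>1$, the link is not identified for any of these densities.

The mechanism is easiest to see when $X\in[0,1]$ and $\theta>0$. Let $p(s,x)\in\mathbb R^q$ be the joint density of $(S,X,B)$, and put $y(s)=\int_0^1h(s+\theta x)p(s,x)\,dx$. Integration by parts gives
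$$\theta y'(s)=p(s,1)h(s+\theta)-p(s,0)h(s)+\int_0^1h(s+\theta x)(\theta\partial_sp-\partial_xp)(s,x)\,dx .$$
If $p(s,0)$ and $p(s,1)$ are linearly independent, these equations determine both $h(s)$ and $h(s+\theta)$, up to a smoother term. The link is thus recovered on $[0,1]$ and again on $[\theta,1+\theta]$. For $\theta<1$ the two versions must agree on the overlap, which carries information about $\theta$. For $\theta>1$ they leave a gap.

Other routes to identification with discrete instruments rest on different structure. Torgovitsky (2015) and D'Haultfœuille & Février (2015) treat nonseparable models, but need a fully independent instrument and a first stage that is monotone in a scalar error. Loh (2019) also uses full independence. Closest in spirit are the papers that supplement an instrument with covariates. Vytlacil & Yildiz (2007) and Feng (2020) do so for a discrete endogenous variable with a selection equation. Caetano & Escanciano (2021) allow continuous endogenous variables, with covariates that enter separably and a covariance completeness condition. Our range condition resembles the support condition on the special regressor of Lewbel (2000), although it does not involve the error.

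In work on convergence rates the degree of ill-posedness is usually an assumption (Hall & Horowitz 2005, Chen & Reiss 2011). Here it is derived from the density. Bennett et al. (2022) obtain root-$n$ inference on functionals under a source-type condition on the functional, and we impose no such condition. Andrews (2017) and Chen et al. (2014) prove that completeness is generic in certain classes with rich instruments. Our genericity result concerns a class in which it never holds.

Section 2 treats identification. Section 3 defines the estimators and Section 4 gives their asymptotic properties. Section 5 describes a class of models for which no exceptional set is needed, and Section 6 concludes. All proofs are in the Appendix.

## 2 Identification

Let $I=(0,1)$ and $\mathbb G=L_2(I;\mathbb R^q)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We also regard elements of $\mathbb G$ as functions of $w=(s,b)$. For real $\tau$, let $H^\tau(\mathbb R)$ be the Sobolev space with norm $\|h\|_\tau=\|(1-d^2/dz^2)^{\tau/2}h\|_{L_2}$. For an open interval $\Omega$, let $H^\tau(\Omega)$ be the space of restrictions to $\Omega$, with the quotient norm $\|\cdot\|_{\tau,\Omega}$. The same notation is used for vector-valued functions.

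The following assumptions hold throughout.

**(A.1)** The vector $(S,X,B)$ has density $\rho(x)^\kappa p_b(s,x)$ on $[0,1]\times K\times\{1,\dots,q\}$, where $\kappa>-1$ and $K=\{\rho\ge0\}$. The function $\rho\in C^\infty(\mathbb R^k)$ has a uniformly negative definite Hessian and a positive maximum. The functions $p_1,\dots,p_q$ are infinitely differentiable and strictly positive on $[0,1]\times K$.

**(A.2)** The link $h_0$ belongs to $\mathcal H=H^\beta(\mathbb R)$ for some $\beta\ge2$.

For $k=1$ and $\kappa=0$, (A.1) is the familiar assumption of a smooth positive density on a rectangle. It involves only observed variables. In (A.2), only the values of $h_0$ on the support of the index matter. We call $p=(p_1,\dots,p_q)^\top$ the *design*, and put
$$\nu=\kappa+(k+1)/2>0 .$$

Write $Z_\theta=S+X^\top\theta$, and let $\Omega_\theta$ be the interior of its support. For $\theta\ne0$, let $x^-(\theta)$ and $x^+(\theta)$ minimize and maximize $x^\top\theta$ over $K$. Then $\ell(\theta)=(x^+-x^-)^\top\theta$, and we set $\ell(0)=0$. A vector $\theta\neq0$ is *relevant* if, for every $s\in[0,1]$, the vectors $p(s,x^-(\theta))$ and $p(s,x^+(\theta))$ are linearly independent. For a binary instrument this means
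$$\mathrm P\big(B=1\mid S=s,X=x^-(\theta)\big)\ne \mathrm P\big(B=1\mid S=s,X=x^+(\theta)\big).$$
Define
$$\Theta^*=\{\theta:\ \theta\text{ is relevant and }\ell(\theta)<1\}.$$
This set is determined by the law of $(S,X,B)$.

Following Birke et al. (2017), let $r=\mathbb E(Y\mid W=\cdot)f_W$ and $T_\theta h=\mathbb E(h(Z_\theta)\mid W=\cdot)f_W$. Thus
$$T_\theta h(s)=\int_Kh(s+x^\top\theta)\,p(s,x)\,\rho(x)^\kappa\,dx ,$$
and model (1) states that $r=T_\vartheta h_0$. Let $\mathcal R_\theta$ be the closure of $T_\theta\mathcal H$ in $\mathbb G$, and let $Q_\theta$ be the orthogonal projection onto $\mathcal R_\theta^\perp$. Each element of $\mathcal R_\theta^\perp$ gives a moment condition that is free of the link.

**Theorem 1.** *Assume (A.1) and let $\theta\in\Theta^*$.*

*(a) $T_\theta$ extends to a bounded operator from $H^{-\nu}(\Omega_\theta)$ onto $\mathcal R_\theta$, with a finite-dimensional kernel. If the kernel is trivial, then for some $0<c<C<\infty$ and all $h$,*
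$$c\|h\|_{-\nu,\Omega_\theta}\le\|T_\theta h\|\le C\|h\|_{-\nu,\Omega_\theta}.\tag{2}$$

*(b) If $h\in H^{-\nu}(\Omega_\theta)$ and $T_\theta h\in H^{\tau+\nu}(I)$, then $h\in H^\tau(\Omega_\theta)$. In particular, the kernel consists of smooth functions.*

*(c) $\mathcal R_\theta$ has infinite codimension. More precisely, $Q_\theta$ has infinite rank on $C_c^\infty(O;\mathbb R^q)$ for every nonempty open interval $O$ contained in $(0,1-\ell(\theta))$ or in $(\ell(\theta),1)$.*

Let $X^{(j)}$ be the $j$th coordinate of $X$, and put $d_j=\mathbb E(h_0'(Z_\vartheta)X^{(j)}\mid W=\cdot)f_W$. We call the model *regular* if $\vartheta\in\Theta^*$ and the following hold.

**(R.1)** $T_\vartheta$ is injective on $H^{-\nu}(\Omega_\vartheta)$.

**(R.2)** $T_\theta h\ne T_\vartheta h_0$ for all $h\in\mathcal H$ and all $\theta\in\Theta^*\cup\{0\}$ other than $\vartheta$.

**(R.3)** $Q_\vartheta d_1,\dots,Q_\vartheta d_k$ are linearly independent.

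Conditions (R.1) and (R.2) give global identification of $\vartheta$ within $\Theta^*\cup\{0\}$, and of $h_0$ on $\Omega_\vartheta$. Condition (R.3) says that the information for $\vartheta$ is nonsingular. These are the properties that are usually assumed, and the next theorem derives them.

We use a notion of "almost every" modelled on prevalence (Hunt, Sauer & Yorke 1992). Start from any design $p$. Let $e_1,e_2,\dots$ list the monomials in $(s,x)$ times the coordinate vectors of $\mathbb R^q$. Scale them by positive constants so that $\sum_j\|e_j\|_{C^N}<\infty$ for every $N$ and $\sum_j\|e_j\|_\infty<\min_{b,s,x}p_b(s,x)$. Put
$$p_\zeta=p+\sum_j\zeta_je_j,\qquad \zeta_1,\zeta_2,\dots\text{ independent and uniform on }[-1,1].$$
Normalizing constants play no role in this section and are ignored. A property holds for *almost every design* if it holds for $p_\zeta$ with probability one, for every starting point and every such scaling. It then holds on a $C^\infty$-dense set of designs.

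**Theorem 2.** *Fix $k\ge1$, $q\ge2$, and $\rho,\kappa$ as in (A.1). Let $0<\ell(\vartheta)<1$, and let $h_0\in\mathcal H$ be constant on no subinterval of $\Omega_\vartheta$. Then the model is regular for almost every design under which $\vartheta$ is relevant.*

The bound on $\ell$ cannot be raised.

**Theorem 3.** *Assume (A.1) with $q=2$, and fix $\theta$ with $\ell(\theta)>1$.*

*(a) For every design under which $\theta$ is relevant, the kernel of $T_\theta$ in $H^\beta(\Omega_\theta)$ is infinite-dimensional. Hence the link is not identified when $\vartheta=\theta$, even if $\vartheta$ is known.*

*(b) For a $C^\infty$-open and dense subset of these designs, $T_\theta$ maps $\mathcal H$ onto $H^{\beta+\nu}(I)$. Then, whatever the true $\vartheta\neq0$ and $h_0\in\mathcal H$, some $h\in\mathcal H$ satisfies $\mathbb E(Y-h(Z_\theta)\mid W)=0$.*

**Remark 1** By Theorem 3(b), $\ell(\vartheta)<1$ is an identifying assumption, which the data cannot in general confirm. If $S$ ranges over an interval of length $L$, the condition becomes $\ell(\vartheta)<L$. If $S$ is unbounded, it can be met by restricting $S$ to a long enough interval, provided that (A.1) and relevance hold there.

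**Remark 2** For $k=1$, relevance does not depend on $\theta$. For $k\ge2$ it is a condition on the direction of $\theta$. For example, if $K$ is a ball and $B$ follows a binary logit model in $X^\top\gamma$, then $\theta$ is relevant exactly when $\gamma^\top\theta\ne0$.

## 3 Estimation

We observe $n$ independent copies of $(Y,S,X,B)$, and write $\mathbb P_n$ for the sample average. Let $\Theta$ be a compact parameter set. The tuning parameters below depend on $\beta$ and $\nu$, but the design is unknown.

Divide $I$ into $J$ equal cells. Let $\Pi_J$ be the orthogonal projection of $\mathbb G$ onto the functions that are polynomials of degree at most $\lceil\beta+\nu\rceil$ on each cell, and let $\Pi_J(w,w')$ be its kernel. Define
$$\widehat T_{\theta,J}h=\mathbb P_n\big[h(Z_\theta)\Pi_J(W,\cdot)\big],\qquad \widehat r=\mathbb P_n\big[Y\,\Pi_J(W,\cdot)\big].$$

*Step 1: a Tikhonov estimator.* With $J=\lceil n^{1/(2\beta+2\nu+1)}\rceil$, let
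$$(\widetilde\theta,\widetilde h)\in\arg\min_{\theta\in\Theta,\ h\in\mathcal H}\ \|\widehat T_{\theta,J}h-\widehat r\|^2+\frac Jn\|h\|_\beta^2 .$$
This is a series version of the penalized criterion of Birke et al. (2017), minimized in both arguments.

*Step 2: instruments orthogonal to the link.* Put $J'=\lceil J^{3/2}\rceil$ and
$$\check T=\widehat T_{\widetilde\theta,J'},\qquad \widehat d_j=\mathbb P_n\big[\widetilde h'(Z_{\widetilde\theta})X^{(j)}\Pi_{J'}(W,\cdot)\big],\qquad \|h\|_*^2=\frac{\|h\|_\beta^2+J^2\|h\|_1^2}{n}.$$
We estimate $v=\mathbb E(U^2\mid W=\cdot)f_W$ by a histogram. Divide $I$ into $N=\lceil\log n\rceil$ equal cells, let $I(s)$ be the cell containing $s$, and set
$$\widehat v(s,b)=n^{-1}+N\,\mathbb P_n\big[(Y-\widetilde h(Z_{\widetilde\theta}))^2\,1\{S\in I(s),B=b\}\big].$$
For $j=1,\dots,k$, define
$$h_j^\dagger=\arg\min_{h\in\mathcal H}\ \|\widehat v^{-1/2}(\widehat d_j-\check Th)\|^2+\|h\|_*^2,\qquad \widehat g_j=\frac{\widehat d_j-\check Th_j^\dagger}{\widehat v},\tag{3}$$
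and let $\widehat g=(\widehat g_1,\dots,\widehat g_k)^\top$.

*Step 3: a Newton step.* As in Schick (1986), split the sample into two halves. Carry out Steps 1 and 2 on the first half. With $\mathbb P_n'$ the average over the second half, put
$$\widehat{\mathcal I}=\mathbb P_n'\big[\widehat g(W)\widetilde h'(Z_{\widetilde\theta})X^\top\big],\qquad \widehat\theta^{(1)}=\widetilde\theta+\widehat{\mathcal I}^{-1}\mathbb P_n'\big[\widehat g(W)(Y-\widetilde h(Z_{\widetilde\theta}))\big].$$
Exchange the halves to obtain $\widehat\theta^{(2)}$, and let $\widehat\theta=(\widehat\theta^{(1)}+\widehat\theta^{(2)})/2$.

## 4 Asymptotic results

Two further assumptions are used.

**(A.3)** The model is regular, and $\Theta$ is a compact subset of $\Theta^*\cup\{0\}$ that contains $\vartheta$.

**(A.4)** $\mathbb EU^4<\infty$, and $\sigma^2(s,b)=\mathbb E(U^2\mid S=s,B=b)$ is positive and continuous in $s\in[0,1]$.

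Regularity is supplied by Theorem 2, or by Proposition 1 below.

Let $y_j$ minimize $\|v^{-1/2}(d_j-y)\|$ over $y\in\mathcal R_\vartheta$. Put $g_j=(d_j-y_j)/v$, $g=(g_1,\dots,g_k)^\top$ and $\mathcal I=\mathbb E[U^2g(W)g(W)^\top]$. For $u\in\mathbb R^k$,
$$u^\top\mathcal Iu=\inf_{h\in\mathcal H}\mathbb E\Big[\sigma^{-2}(W)\big\{\mathbb E\big(h_0'(Z_\vartheta)X^\top u-h(Z_\vartheta)\mid W\big)\big\}^2\Big].$$
The matrix $\mathcal I$ is positive definite by (R.3). Its inverse is the semiparametric efficiency bound of Ai & Chen (2003) for model (1).

**Theorem 4.** *Under (A.1)–(A.4),*
$$\widehat\theta-\vartheta=\frac1n\sum_{i=1}^n\mathcal I^{-1}g(W_i)U_i+o_P(n^{-1/2}).$$
*Consequently $n^{1/2}(\widehat\theta-\vartheta)\xrightarrow{d}N(0,\mathcal I^{-1})$. Moreover, $\widehat{\mathcal I}\to\mathcal I$ in probability.*

For the link we give a local minimax result. Call a sequence of distributions *local* if it satisfies (1) with the given design and $\vartheta$, with $\mathbb E(U^2\mid W)$ uniformly bounded, and with links $h_n$ that are bounded in $\mathcal H$ and converge to $h_0$ in $L_2(\mathbb R)$.

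**Theorem 5.** *Assume (A.1)–(A.3).*

*(a) Along every local sequence, and for $0\le\tau\le\beta$,*
$$\|\widetilde h-h_n\|_{\tau,\Omega_\vartheta}=O_P\big(n^{-(\beta-\tau)/(2\beta+2\nu+1)}\big).$$

*(b) There is $c>0$ such that every estimator $\bar h$, even one that uses $\vartheta$ and the design, satisfies*
$$\liminf_n \mathrm P\big(\|\bar h-h_n\|_{0,\Omega_\vartheta}\ge c\,n^{-\beta/(2\beta+2\nu+1)}\big)>0$$
*along some local sequence.*

**Remark 3** With one endogenous regressor and $\kappa=0$, the rate is $n^{-\beta/(2\beta+3)}$. It remains polynomial for analytic designs, since $\nu$ depends only on $k$ and $\kappa$.

**Remark 4** Suppose that further instruments $B'$, possibly continuous, are observed. Suppose also that (A.1) holds conditionally on $B'$, with the same $\rho$ and $\kappa$ and with uniform bounds on $1/p_b$ and on each $C^N$ norm of $p$. The Kullback–Leibler bound in the proof of (b) then holds conditionally on $B'$, so (b) remains true. Under these conditions, a binary instrument for which the model is regular already gives the best possible rate.

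## 5 Application to monotone links

In the following case regularity can be checked directly.

**Proposition 1.** *Assume (A.1) and (A.2), with $k=1$ and $q=2$. Suppose that $X$ is independent of $S$ given $B$, and that its conditional densities $f_1,f_2$ have a strictly increasing ratio $f_2/f_1$. Then $\Theta^*=\{0<\ell<1\}$. If $\vartheta\in\Theta^*$ and $h_0'>0$ on $\Omega_\vartheta$, then (R.2) and (R.3) hold. Condition (R.1) holds if and only if the moment generating functions of $f_1$ and $f_2$ have no common complex zero.*

For instance, take $K=[0,1]$, $f_1=1$ and $f_2\propto e^x$. The zeros of the two moment generating functions have real parts $0$ and $-1$ respectively. The model is therefore regular for every $0<|\vartheta|<1$ and every link with a positive derivative.

The exceptional set in Theorem 2 can be nonempty. Take instead $f_2\propto1+x+\pi^{-1}\sin2\pi x$. Every $\theta\ne0$ is still relevant, but both densities are orthogonal to $e^{2\pi ix}$. Hence $\cos(2\pi z/\vartheta)$ lies in the kernel of $T_\vartheta$.

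## 6 Conclusions

An exogenous regressor in the index moves the edges of the conditional support of the index along the link function. Under (A.1), relevance and the range condition, this makes the inverse problem mildly ill-posed and overidentified, even with a binary instrument. For nowhere flat links and almost every design, identification and efficient estimation follow.

The proofs rely on the boundary behaviour in (A.1). They do not cover unbounded endogenous regressors, supports that move with the instrument, or supports with corners when $k\ge2$. The case $\ell(\vartheta)=1$ is left open. Theorem 4 concerns a fixed distribution, and inference that is uniform near the exceptional designs would require further work. So would a data-driven choice of $J$.

## Appendix: Proofs

Write $a=x^-(\theta)^\top\theta$ and $\ell=\ell(\theta)$, so that $\Omega_\theta=(a,a+\ell+1)$. Let $\Lambda_\pm^\mu$ be the Fourier multiplier with symbol $(1\pm i\xi)^\mu$. It is an isometry from $H^\tau(\mathbb R)$ onto $H^{\tau-\mu}(\mathbb R)$. For $\mu>0$,
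$$\Lambda_\pm^{-\mu}h(z)=\frac1{\Gamma(\mu)}\int_0^\infty h(z\mp t)\,t^{\mu-1}e^{-t}\,dt,$$
and positive integer powers are differential operators. Hence every real power of $\Lambda_-$ preserves the property of vanishing on a half-line $(c,\infty)$. Likewise, every power of $\Lambda_+$ preserves vanishing on $(-\infty,c)$. This device is standard in boundary value problems (Eskin 1981).

We use three further standard facts.

**(F1)** For $\chi\in C_c^\infty(\mathbb R)$, the commutator $[\Lambda_\pm^{-\nu},\chi]$ is bounded from $H^\tau(\mathbb R)$ to $H^{\tau+\nu+1}(\mathbb R)$ for every $\tau$ (Hörmander 1985, Section 18.1).

**(F2)** For a bounded interval $\Omega$, there is one linear extension operator that is bounded from $H^\tau(\Omega)$ to $H^\tau(\mathbb R)$ for all $\tau$ (Rychkov 1999). The Sobolev interpolation inequalities therefore hold on $\Omega$. The embedding of $H^\tau(\Omega)$ in $H^{\tau-1}(\Omega)$ is compact.

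**(F3)** If a bounded operator $T$ between Hilbert spaces satisfies $\|h\|\le C(\|Th\|+\|Lh\|)$ with $L$ compact, then $T$ has a finite-dimensional kernel and closed range (Hörmander 1985, Section 19.1).

In the first two lemmas $p$ is any smooth $\mathbb R^q$-valued function, not necessarily positive.

**Lemma 1.** *For $\theta\ne0$,*
$$T_\theta h(s)=\int_0^1h(s+a+\ell t)\,\{t(1-t)\}^{\nu-1}m(s,t)\,dt,$$
*where $m$ is smooth on $[0,1]^2$. The vectors $m(s,0)$ and $m(s,1)$ are positive constant multiples of $p(s,x^-)$ and $p(s,x^+)$. Each $C^N$ norm of $m$ is bounded by a constant times some $C^{N'}$ norm of $p$, locally uniformly in $\theta$.*

**Proof.** For $k=1$, substitute $x=x^-+t(x^+-x^-)$ and note that $\rho$ has simple zeros at $x^\pm$.

Let $k\ge2$, and extend $p$ smoothly beyond $K$. On the hyperplane $x^\top\theta=a+\ell t$, the function $\rho$ has a unique maximizer $x(t)$. It is smooth in $t$ by the implicit function theorem, with $x(0)=x^-$ and $x(1)=x^+$. The maximum $\mu(t)$ is concave, positive on $(0,1)$ and zero at both ends. Hence $\mu(t)/\{t(1-t)\}$ is smooth and positive on $[0,1]$.

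For a unit vector $e\perp\theta$, write $\rho(x(t)+ue)=\mu(t)-y^2$, where $y$ has the sign of $u$. By Taylor's formula and strong concavity, $u\mapsto y$ is a diffeomorphism of $\mathbb R$ that depends smoothly on $(t,e)$. Its inverse satisfies $u(-y,-e,t)=-u(y,e,t)$. In polar coordinates around $x(t)$, the integral of $p\rho^\kappa$ over the slice of $K$ equals
$$\int_0^{\sqrt\mu}(\mu-y^2)^\kappa y^{k-2}G(s,t,y)\,dy=\mu^{\nu-1}\int_0^1(1-y^2)^\kappa y^{k-2}G(s,t,\sqrt\mu\,y)\,dy,$$
where
$$G(s,t,y)=\int p(s,x(t)+ue)\,(u/y)^{k-2}\,\partial_yu\;de .$$
The function $G$ is smooth and even in $y$. It is therefore a smooth function of $y^2$, with $N$ derivatives controlled by $2N$ derivatives of $G$ (Whitney 1943). Also, $G(s,t,0)$ equals $p(s,x(t))$ times a positive factor free of $s$. Since the whole construction depends smoothly on $\theta$, the lemma follows. □

**Lemma 2.** *For $\theta\neq0$ and $s\in I$,*
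$$T_\theta h(s)=m_-(s)\,\Lambda_-^{-\nu}h(s+a)+m_+(s)\,\Lambda_+^{-\nu}h(s+a+\ell)+Rh(s).\tag{4}$$
*Here $m_\pm(s)$ is a positive constant multiple of $p(s,x^\pm)$, and $R:H^\tau(\mathbb R)\to H^{\tau+\nu+1}(I)$ is bounded for every $\tau$. Consequently $T_\theta:H^\tau(\Omega_\theta)\to H^{\tau+\nu}(I)$ has norm at most $C\|p\|_{C^N}$ for some $N$, locally uniformly in $\theta$.*

**Proof.** Extend $m$ smoothly in $s$, with compact support, and extend the kernel of Lemma 1 by zero to $t\in\mathbb R$. Subtract from this kernel the two sums
$$\sum_{j<M}c_j^-(s)\,t_+^{\nu-1+j}e^{-\ell t}\qquad\text{and}\qquad\sum_{j<M}c_j^+(s)\,(1-t)_+^{\nu-1+j}e^{-\ell(1-t)},$$
with coefficients chosen to match its expansions at $t=0$ and $t=1$. In particular, $c_0^-=m(\cdot,0)$ and $c_0^+=m(\cdot,1)$. For large $M$, the remainder and each of its $s$-derivatives have $\lceil\nu\rceil+1$ integrable derivatives in $t$.

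Now integrate against $e^{i\xi\ell t}$. The terms with $j=0$ give
$$\Gamma(\nu)\ell^{-\nu}\big\{m(s,0)(1-i\xi)^{-\nu}+e^{i\xi\ell}m(s,1)(1+i\xi)^{-\nu}\big\}.$$
The other terms sum to a symbol $b(s,\xi)$ that satisfies $|\partial_s^jb|\le C_j(1+|\xi|)^{-\nu-1}$ for all $j$. Its Fourier transform in $s$, at frequency $\eta$, is therefore at most $C_j(1+|\eta|)^{-j}(1+|\xi|)^{-\nu-1}$. The bound on $R$ follows from Young's inequality and the elementary bound $(1+|\xi+\eta|)^\mu\le(1+|\xi|)^\mu(1+|\eta|)^{|\mu|}$.

Finally, the adjoint of $T_\theta$ maps $C_c^\infty(I;\mathbb R^q)$ into $C_c^\infty(\Omega_\theta)$. Hence $T_\theta h$ depends only on the restriction of $h$ to $\Omega_\theta$. □

**Proof of Theorem 1.** Translate $h$ so that $a=0$, and drop the subscript $\theta$.

*(a) and (b).* Let $h\in H^{\tau-1}(\mathbb R)$ satisfy $Th\in H^{\tau+\nu}(I)$. Put $u_\pm=\Lambda_\pm^{-\nu}h$ and $D=\|Th\|_{\tau+\nu,I}+\|h\|_{\tau-1}$. By relevance, the $q\times2$ matrix $(m_-,m_+)$ has a smooth left inverse on $[0,1]$. Applying it to (4), we find $\bar u_\pm\in H^{\tau+\nu}(\mathbb R)$, of norm at most $CD$, such that
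$$\bar u_-=u_-\ \text{ on }(0,1),\qquad \bar u_+=u_+\ \text{ on }(\ell,\ell+1).$$

Because $\ell<1$, there are $\chi_\pm\in C_c^\infty(\mathbb R)$ with $\chi_-+\chi_+=1$ on $\Omega$, $\operatorname{supp}\chi_-\subset(-\infty,1)$ and $\operatorname{supp}\chi_+\subset(\ell,\infty)$. Define
$$h_\pm=\Lambda_\pm^\nu\big(\chi_\pm\bar u_\pm+[\Lambda_\pm^{-\nu},\chi_\pm]h\big).$$
By (F1), $\|h_\pm\|_\tau\le CD$. Moreover,
$$h_\pm-\chi_\pm h=\Lambda_\pm^\nu\{\chi_\pm(\bar u_\pm-u_\pm)\}.$$
The expression in braces vanishes on $(0,\infty)$ for the minus sign, and on $(-\infty,\ell+1)$ for the plus sign. The operators $\Lambda_\pm^\nu$ preserve these properties. Hence $h=h_-+h_+$ on $\Omega$, and $h\in H^\tau(\Omega)$. Taking the infimum over extensions of $h|_\Omega$ gives
$$\|h\|_{\tau,\Omega}\le C\big(\|Th\|_{\tau+\nu,I}+\|h\|_{\tau-1,\Omega}\big).$$

Iterating this gain of regularity proves (b). With $\tau=-\nu$, (F2) and (F3) show that the kernel is finite-dimensional and the range is closed. The range equals $\mathcal R$ because restrictions of elements of $\mathcal H$ are dense in $H^{-\nu}(\Omega)$. The open mapping theorem gives (2).

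*(c).* Suppose that $Q$ has finite rank on $C_c^\infty(O;\mathbb R^q)$, and take $y$ in this space. We complexify, and let $N\to\infty$ through multiples of $2\pi/\ell$. Since $e^{iNs}y\to0$ weakly, $Q(e^{iNs}y)\to0$ in norm. By (a), there are $h_N$, bounded in $H^{-\nu}(\mathbb R)$, such that $e^{-iNs}Th_N\to y$ in $\mathbb G$.

Along a subsequence, $e^{-iNz}\Lambda_-^{-\nu}h_N$ converges weakly in $L_2(\mathbb R)$ to some $\varphi$. The function $e^{-iNz}\Lambda_+^{-\nu}h_N$ is obtained from it by the Fourier multiplier $\exp\{-2i\nu\arctan(\xi+N)\}$. This multiplier converges boundedly to $e^{-i\pi\nu}$, so the second sequence converges weakly to $e^{-i\pi\nu}\varphi$. The sequence $Rh_N$ is bounded in $H^1(I)$, hence precompact in $\mathbb G$, so $e^{-iNs}Rh_N\to0$ weakly. Passing to the limit in (4), we obtain
$$y(s)=m_-(s)\varphi(s)+e^{-i\pi\nu}m_+(s)\varphi(s+\ell)\qquad\text{for almost all }s\in I .$$

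Let $0\neq\chi\in C_c^\infty(O)$. If $O\subset(0,1-\ell)$, take $y=\chi m_+$. Linear independence forces $\varphi=0$ on $(0,1)$ and $\varphi(s+\ell)=e^{i\pi\nu}\chi(s)$ on $O$. This is impossible, because $O+\ell\subset(0,1)$. If $O\subset(\ell,1)$, take $y=\chi m_-$. Then $\varphi=0$ on $(\ell,\ell+1)$ and $\varphi=\chi$ on $O$, which is again impossible. □

The conclusion of Theorem 1(c) also holds for $\theta=0$. Indeed, $q\ge2$ and every $y\in\mathcal R_0$ has $y(s)$ proportional to $f_W(s,\cdot)$.

For continuous functions $\Psi$ and $e$ on $[0,1]\times K$, with values in $\mathbb R$ and $\mathbb R^q$ respectively, put
$$A[\Psi,e](s)=\int_K\Psi(s,x)\,e(s,x)\,\rho(x)^\kappa dx .$$
Clearly $\|A[\Psi,e]\|\le C\|\Psi\|_\infty\|e\|_\infty$. The next lemma is a dimension count. It uses the infinitely many restrictions of Theorem 1(c) against the $k$ free parameters.

**Lemma 3.** *Let $E\subset[-1,1]^{\mathbb N}$ and $M<\infty$. Suppose that to each $\zeta\in E$ there correspond a vector $\lambda_\zeta\in\mathbb R^k$ with $|\lambda_\zeta|\le M$, a vector $\theta_\zeta$ that lies in $\Theta^*\cup\{0\}$ for the design $p_\zeta$, and a continuous function $\Psi_\zeta$, such that:*

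*(i) $A[\Psi_\zeta,p_\zeta]=0$;*

*(ii) $\Psi_\zeta$ is not identically zero on $\{(0,1-\ell(\theta_\zeta))\cup(\ell(\theta_\zeta),1)\}\times K$;*

*(iii) for all $\zeta,\zeta'\in E$, the difference $\Psi_{\zeta'}-\Psi_\zeta$ is within uniform distance $M|\lambda_{\zeta'}-\lambda_\zeta|$ of a continuous function of $s+x^\top\theta_\zeta$.*

*Then $E$ is contained in a set of probability zero.*

**Proof.** Let $Q_\zeta$ denote $Q_{\theta_\zeta}$ for the design $p_\zeta$. By (ii), $\int\Psi_\zeta^2\rho^\kappa dx>0$ on an interval $O$ of the kind in Theorem 1(c). Taking $e=\Psi_\zeta\,\psi(s)$ with $\psi$ continuous, we see that the range of $e\mapsto A[\Psi_\zeta,e]$ contains $C_c^\infty(O;\mathbb R^q)$. Hence $e\mapsto Q_\zeta A[\Psi_\zeta,e]$ has infinite rank.

The $e_j$ span a uniformly dense subspace of the continuous functions. So there are a set $F$ of $k+1$ indices and an integer $N$ such that
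$$\Big\|Q_\zeta A\Big[\Psi_\zeta,\sum_{j\in F}c_je_j\Big]\Big\|\ge\frac{|c|}{N}\qquad\text{for all }c\in\mathbb R^F .$$
Split $E$ according to the value of $(F,N)$. By separability, split each part further into countably many pieces on which the functions $\Psi_\zeta$ are uniformly close. We take them so close that the inequality holds with $\Psi_{\zeta'}$ in place of $\Psi_\zeta$ and $2N$ in place of $N$, whenever $\zeta$ and $\zeta'$ lie in the same piece. It suffices to treat one piece.

For $\zeta$ and $\zeta'$ in this piece, (i) gives
$$A[\Psi_{\zeta'}-\Psi_\zeta,\,p_\zeta]+A[\Psi_{\zeta'},\,p_{\zeta'}-p_\zeta]=0 .$$
Apply $Q_\zeta$. By (iii), the first term then has norm at most $C|\lambda_{\zeta'}-\lambda_\zeta|$. Separating the indices in $F$ in the second term yields
$$|\zeta'_F-\zeta_F|\le C\Big(|\lambda_{\zeta'}-\lambda_\zeta|+\sum_{j\notin F}|\zeta_j'-\zeta_j|\,\|e_j\|_\infty\Big).$$
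Thus $\zeta_F=\Phi(\lambda_\zeta,\zeta_{F^c})$ on the piece, where $\Phi$ is Lipschitz for the metric on the right. Extend $\Phi$ coordinatewise to a Lipschitz map on $\{|\lambda|\le M\}\times[-1,1]^{F^c}$. The piece lies in the compact set
$$\{\zeta:\ \zeta_F=\Phi(\lambda,\zeta_{F^c})\text{ for some }|\lambda|\le M\}.$$
For fixed $\zeta_{F^c}$, the section of this set is a Lipschitz image in $\mathbb R^{k+1}$ of a ball in $\mathbb R^k$. It is therefore Lebesgue null, and Fubini's theorem completes the proof. □

**Proof of Theorem 2.** Consider the $\zeta$ for which $\vartheta$ is relevant under $p_\zeta$. We apply Lemma 3 to each way in which regularity can fail. In all three cases (i) holds by construction.

*(R.1) fails.* By Theorem 1(b), the kernel contains a smooth function $h_\zeta\ne0$. Take $\theta_\zeta=\vartheta$, $\lambda_\zeta=0$ and $\Psi_\zeta=h_\zeta(s+x^\top\vartheta)$. Condition (iii) is immediate. Condition (ii) holds because $s+x^\top\vartheta$ takes every value in $\Omega_\vartheta$ on the set in question.

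*(R.2) fails.* Then $T_{\theta_\zeta}h_\zeta=T_\vartheta h_0$ for some $\theta_\zeta\ne\vartheta$ in $\Theta^*\cup\{0\}$. After a countable decomposition we may assume that $\|h_\zeta\|_\beta$ is bounded. Take $\lambda_\zeta=\theta_\zeta$, which is bounded since $\ell(\theta_\zeta)<1$, and
$$\Psi_\zeta=h_\zeta(s+x^\top\theta_\zeta)-h_0(s+x^\top\vartheta).$$
The term in $h_0$ cancels in $\Psi_{\zeta'}-\Psi_\zeta$, and the $h_\zeta$ are uniformly Lipschitz. This gives (iii).

For (ii), let $u=\vartheta-\theta_\zeta$. The derivative of $\Psi_\zeta$ in the direction $(-u^\top\theta_\zeta,u)$ is $-|u|^2h_0'(s+x^\top\vartheta)$. It cannot vanish on an open set, since $h_0$ is constant on no interval.

*(R.3) fails.* By Theorem 1(a), $\sum_ju_jd_j=T_\vartheta h_\zeta$ for a unit vector $u=u_\zeta$ and some $h_\zeta\in H^{-\nu}(\Omega_\vartheta)$. Lemma 2, applied with $(x^\top u)p_\zeta$ in place of $p$, shows that the left side lies in $H^{\beta-1+\nu}(I)$. By Theorem 1(b), $h_\zeta\in H^{\beta-1}(\Omega_\vartheta)$, so $h_\zeta$ is continuous up to the boundary. Take $\theta_\zeta=\vartheta$, $\lambda_\zeta=u$ and
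$$\Psi_\zeta=h_0'(s+x^\top\vartheta)\,x^\top u-h_\zeta(s+x^\top\vartheta).$$
Condition (iii) holds because $h_0'$ is bounded. The derivative of $\Psi_\zeta$ in the direction $(-u^\top\vartheta,u)$ is $h_0'(s+x^\top\vartheta)$, which gives (ii). □

**Proof of Theorem 3.** Again let $a=0$ and $T=T_\theta$. Choose $\chi_\pm\in C_c^\infty(\mathbb R)$ with disjoint supports, such that $\chi_-=1$ near $[0,1]$ and $\chi_+=1$ near $[\ell,\ell+1]$. We may arrange that both vanish on an open interval $O\subset(1,\ell)$.

*(a).* The matrix $(m_-,m_+)$ is now invertible. So each $y\in H^{\beta+\nu}(I)$ can be written as $y(s)=m_-(s)\bar u_-(s)+m_+(s)\bar u_+(s+\ell)$, with $\bar u_\pm\in H^{\beta+\nu}(\mathbb R)$ depending linearly and continuously on $y$. Put
$$Py=\chi_-\Lambda_-^\nu\bar u_-+\chi_+\Lambda_+^\nu\bar u_+\in\mathcal H.$$
By (4) and (F1), $TP-\mathrm{Id}$ is bounded from $H^{\beta+\nu}(I)$ to $H^{\beta+\nu+1}(I)$. It is therefore compact on $H^{\beta+\nu}(I)$. Thus the ranges of $TP$ and of $T$ in this space are closed and have finite codimension.

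It follows that, for $\psi$ in a subspace of $C_c^\infty(O)$ of finite codimension, $T\psi=TPy$ for some $y$. The function $\psi-Py$ lies in the kernel of $T$ and equals $\psi$ on $O$. This proves (a).

*(b).* Surjectivity is an open property, and $T$ is continuous in $p$ by Lemma 2. To prove density, choose smooth $y_1,\dots,y_N$ that span a complement of the range. By the argument for (a), there are kernel elements $\phi_1,\dots,\phi_N$ whose restrictions to $O$ are nonzero functions $\psi_j\in C_c^\infty(O)$ with disjoint supports. Define
$$e(s,x)=\sum_j\frac{\psi_j(s+x^\top\theta)\,y_j(s)}{\int_K\psi_j^2(s+u^\top\theta)\rho(u)^\kappa du}.$$
The denominators are smooth and positive, because $O\subset(s,s+\ell)$ for all $s\in[0,1]$. Let $T^e$ be the operator $T$ with $e$ in place of $p$. Then $T^e\phi_j=y_j$, and so
$$(T+\varepsilon T^e)\Big(h+\varepsilon^{-1}\sum_jc_j\phi_j\Big)=Th+\sum_jc_jy_j+\varepsilon T^eh .$$
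As a function of $(h,c)$, the right side is a small perturbation of a surjection. The design $p+\varepsilon e$ therefore has a surjective operator for all small $\varepsilon\ne0$. The last claim follows because $r=T_\vartheta h_0\in H^{\beta+\nu}(I)$ by Lemma 2. □

We turn to the estimators. The projections satisfy
$$\|\Pi_J(w,\cdot)\|^2\le CJ,\qquad \|y-\Pi_Jy\|\le CJ^{-\tau}\|y\|_{\tau,I}\quad(0\le\tau\le\beta+\nu).\tag{5}$$
For $h\in\mathcal H$ the derivative $h'$ is Hölder continuous of order $1/2$, so
$$|h(Z_{\theta'})-h(Z_\theta)-h'(Z_\theta)X^\top(\theta'-\theta)|\le C\|h\|_\beta\,|\theta'-\theta|^{3/2}.\tag{6}$$

**Lemma 4.** *Let $V$ be $1$ or a coordinate of $X$. For any sequence $J=J_n$,*
$$\sup_{\theta\in\Theta}\ \sup_{\|h\|_1\le1}\big\|(\mathbb P_n-\mathbb E)[Vh(Z_\theta)\Pi_J(W,\cdot)]\big\|=O_P\big(\sqrt{J/n}\big).$$

**Proof.** Put $G(\xi,\eta)=(\mathbb P_n-\mathbb E)[Ve^{i\xi S+i\eta^\top X}\Pi_J(W,\cdot)]$. Both $G$ and $\nabla_\eta G$ are averages of independent centred Hilbert space variables of norm at most $C\sqrt J$. By the Marcinkiewicz–Zygmund inequality, their moments of order $4k$ are at most $C(J/n)^{2k}$.

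Cover $\xi\Theta$ by at most $C(1+|\xi|)^k$ unit cubes. On each cube, the Sobolev embedding bounds $\sup_\eta\|G\|^{4k}$ by $C\int(\|G\|^{4k}+\|\nabla_\eta G\|^{4k})\,d\eta$. Summing over the cubes and using Jensen's inequality gives
$$\mathbb E\sup_{\theta\in\Theta}\|G(\xi,\xi\theta)\|^2\le C(1+|\xi|)^{1/2}J/n .$$
By Fourier inversion and the Cauchy–Schwarz inequality, the square of the supremum in the lemma is at most
$$C\int(1+\xi^2)^{-1}\sup_\theta\|G(\xi,\xi\theta)\|^2\,d\xi.$$
This has expectation $O(J/n)$. □

**Proof of Theorem 5.** *(a).* Let $\varepsilon_n=\sqrt{J/n}\asymp J^{-\beta-\nu}$ and $\Delta=\widetilde\theta-\vartheta$. We have $\widehat r-\widehat T_{\vartheta,J}h_n=\mathbb P_n[U\Pi_J(W,\cdot)]$, which is $O_P(\varepsilon_n)$ by (5). Comparing the criterion at $(\widetilde\theta,\widetilde h)$ and at $(\vartheta,h_n)$ gives
$$\|\widetilde h\|_\beta=O_P(1),\qquad\|\widehat T_{\widetilde\theta,J}\widetilde h-\widehat r\|=O_P(\varepsilon_n).$$
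By Lemma 4,
$$\|\Pi_J(T_{\widetilde\theta}\widetilde h-T_\vartheta h_n)\|=O_P(\varepsilon_n).\tag{7}$$

The operators $T_\theta:\mathcal H\to H^1(I)$ are bounded uniformly on $\Theta$. Hence (5) and (7) give $\|T_{\widetilde\theta}\widetilde h-T_\vartheta h_0\|=o_P(1)$.

Equip a closed ball of $\mathcal H$ with the weak topology. Its product with $\Theta$ is compact, and the two functions
$$\|T_\theta h-T_\vartheta h_0\|\qquad\text{and}\qquad|\theta-\vartheta|+\|h-h_0\|_{C^1(\overline\Omega_\vartheta)}$$
are continuous on it. By (R.1) and (R.2), the second vanishes wherever the first does. Therefore $\Delta=o_P(1)$, and $\widetilde h\to h_0$ in $C^1(\overline\Omega_\vartheta)$ in probability.

Near $\vartheta$, Lemma 2 allows us to use (5) with $\tau=\beta+\nu$. So (7) holds without $\Pi_J$. By (6),
$$\Big\|T_\vartheta(\widetilde h-h_n)+\sum_j\Delta_jd_j\Big\|=O_P(\varepsilon_n)+o_P(|\Delta|).$$
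Applying $Q_\vartheta$ and using (R.3) gives
$$|\Delta|=O_P(\varepsilon_n).\tag{8}$$
It follows that $\|T_\vartheta(\widetilde h-h_n)\|=O_P(\varepsilon_n)$. By (2), $\|\widetilde h-h_n\|_{-\nu,\Omega_\vartheta}=O_P(J^{-\beta-\nu})$. Interpolation with the bound in $H^\beta$ gives $\|\widetilde h-h_n\|_{\tau,\Omega_\vartheta}=O_P(J^{\tau-\beta})$.

*(b).* Fix $0\ne\psi\in C_c^\infty(0,1)$, an integer $N\ge\nu$, and $\delta>0$. With $a=x^-(\vartheta)^\top\vartheta$ and $\omega\in\{0,1\}^J$, let
$$h^\omega(z)=h_0(z)+\delta J^{-\beta}\sum_{j=0}^{J-1}\omega_j\,\psi^{(N)}\big(J(z-a)-j\big).$$
Then $\|h^\omega-h_0\|_\tau\le C\delta J^{\tau-\beta}$ for each integer $\tau\ge-N$, and by interpolation for each real $\tau\ge-N$.

As in Chen & Reiss (2011), let $Y=\mathbb E(h^\omega(Z_\vartheta)\mid W)+\epsilon$, where $\epsilon$ is standard normal and independent of $(S,X,B)$. This distribution satisfies (1) with link $h^\omega$, and any choice $\omega=\omega_n$ gives a local sequence. Since $f_W$ is bounded below, Lemma 2 shows that the Kullback–Leibler divergence of the sample from the case $\omega=0$ is at most
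$$Cn\|h^\omega-h_0\|_{-\nu}^2\le C\delta^2nJ^{-2\beta-2\nu}\le C\delta^2J .$$
The Varshamov–Gilbert bound provides at least $2^{J/8}$ such links, including $h_0$, with pairwise $L_2(\Omega_\vartheta)$ distances at least $c\delta J^{-\beta}$. For small $\delta$, Fano's inequality gives the claim (Tsybakov 2009, Lemma 2.9 and Theorem 2.5). □

**Proof of Theorem 4.** Write $T=T_\vartheta$. We apply the preceding proof to the first half of the sample, with $h_n=h_0$.

*The inputs of Step 2.* We have $\widetilde h(Z_{\widetilde\theta})\to h_0(Z_\vartheta)$ and $\widetilde h'(Z_{\widetilde\theta})\to h_0'(Z_\vartheta)$ uniformly on $[0,1]\times K$, in probability. Since $\|\widetilde h'\|_1=O_P(1)$ and $J'/n\to0$, Lemma 4 gives $\|\widehat d_j-d_j\|=o_P(1)$.

If the true errors are used in $\widehat v$, each of its $qN$ values has variance $O(N^2/n)$, and its bias tends to zero uniformly by (A.4). The residuals differ uniformly from the errors by $o_P(1)$. Hence $\|\widehat v-v\|_\infty=o_P(1)$.

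Next, $\|(T_{\widetilde\theta}-T)h\|\le C|\Delta|\,\|h\|_1$ by Minkowski's inequality. Together with Lemmas 2 and 4, (5) and (8), this gives, uniformly in $h\in\mathcal H$,
$$\|(\check T-T)h\|\le O_P\big(\sqrt{J'/n}\big)\|h\|_1+C(J')^{-\beta-\nu}\|h\|_\beta=o_P(1)\,\|h\|_* .\tag{9}$$
The last step uses $J'=o(J^2)$ and $(J')^{-\beta-\nu}=o(n^{-1/2})$. The latter holds because $\beta+\nu>1$.

*Convergence of the instruments.* For fixed $h\in\mathcal H$ we have $\|h\|_*\to0$. Since $T\mathcal H$ is dense in $\mathcal R_\vartheta$, the minimum in (3) is at most $\|v^{-1/2}(d_j-y_j)\|^2+o_P(1)$. In particular, $\|h_j^\dagger\|_*=O_P(1)$. By (9) and Pythagoras' theorem, the same minimum equals
$$\|v^{-1/2}(d_j-y_j)\|^2+\|v^{-1/2}(y_j-Th_j^\dagger)\|^2+\|h_j^\dagger\|_*^2+o_P(1).$$
The second and third terms are therefore $o_P(1)$, and we conclude that
$$\|\widehat g_j-g_j\|=o_P(1),\qquad\|h_j^\dagger\|_*=o_P(1).\tag{10}$$

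*Orthogonality.* Let $e$ be the extension, given by (F2), of the restriction of $\widetilde h-h_0$ to $\Omega_\vartheta$. Theorem 5(a) gives $\|e\|_\beta=O_P(1)$ and $\|e\|_1=O_P(J^{1-\beta})=O_P(J^{-1})$. Hence $\|e\|_*=O_P(n^{-1/2})$.

The first-order condition in (3) says that $\langle\widehat g_j,\check Te\rangle$ equals the inner product of $h_j^\dagger$ and $e$ associated with $\|\cdot\|_*$. By (9) and (10),
$$|\langle\widehat g_j,T(\widetilde h-h_0)\rangle|\le\|h_j^\dagger\|_*\|e\|_*+\|\widehat g_j\|\,\|(\check T-T)e\|=o_P(n^{-1/2}).\tag{11}$$

*The Newton step.* Condition on the first half of the sample, and write $\mathbb E'$ for the conditional expectation. Put $\overline{\mathcal I}=\mathbb E'\widehat{\mathcal I}$. Chebyshev's inequality gives $\widehat{\mathcal I}-\overline{\mathcal I}=O_P(n^{-1/2})$. Since $g_i\perp\mathcal R_\vartheta$, (10) gives
$$\overline{\mathcal I}_{ij}\to\langle g_i,d_j\rangle=\langle g_i,vg_j\rangle=\mathcal I_{ij}$$
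in probability.

The vector $\widehat g(W)(Y-\widetilde h(Z_{\widetilde\theta}))-g(W)U$ has conditional second moment $o_P(1)$. By (6) and (11), its conditional mean is
$$\mathbb E'\big[\widehat g(W)\{h_0(Z_\vartheta)-\widetilde h(Z_{\widetilde\theta})\}\big]=-\overline{\mathcal I}\Delta+O_P(|\Delta|^{3/2})+o_P(n^{-1/2}).$$
Since $\varepsilon_n=O(n^{-2/5})$, (8) shows that $|\Delta|^{3/2}=o_P(n^{-1/2})$. Therefore
$$\widehat\theta^{(1)}-\vartheta=\widehat{\mathcal I}^{-1}\Big\{(\widehat{\mathcal I}-\overline{\mathcal I})\Delta+\mathbb P_n'[g(W)U]+o_P(n^{-1/2})\Big\}=\mathcal I^{-1}\mathbb P_n'[g(W)U]+o_P(n^{-1/2}).$$
Averaging over the two halves gives the expansion. Asymptotic normality follows from the central limit theorem. □

**Proof of Proposition 1.** The ratio $f_2/f_1$ differs at the two ends of $K$, so every $\theta\ne0$ is relevant. The rest of the argument combines the cross-relation of blind channel identification (Xu et al. 1995) with the bivariate characterization of the likelihood ratio order (Shanthikumar & Yao 1991).

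Let $V_1$ and $V_2$ be independent, with densities $f_1$ and $f_2$. For $y\in\mathbb G$, put $\bar y_b=y(\cdot,b)/f_W(\cdot,b)$. For $\ell(\theta)<1$, define
$$L_\theta y=\int_{\{s:\ s+\theta K\subset I\}}\mathbb E\big[\bar y_1(s+\theta V_2)-\bar y_2(s+\theta V_1)\big]\,ds .$$
The domain of integration has length $1-\ell(\theta)>0$. The functional $L_\theta$ is bounded on $\mathbb G$. It vanishes on $\mathcal R_\theta$, because for $y=T_\theta h$ both terms have expectation $\mathbb Eh(s+\theta V_1+\theta V_2)$.

For a bounded antisymmetric function $\phi$,
$$\mathbb E\phi(V_1,V_2)=\iint_{x_1<x_2}\phi(x_1,x_2)\{f_1(x_1)f_2(x_2)-f_1(x_2)f_2(x_1)\}\,dx_1dx_2,$$
and the factor in braces is positive. The integrand of $L_\theta T_\vartheta h_0$ has this form, with
$$\phi=h_0(s+\theta x_2+\vartheta x_1)-h_0(s+\theta x_1+\vartheta x_2).$$
For $x_1<x_2$ this has the sign of $\theta-\vartheta$, which proves (R.2). The integrand of $L_\vartheta d_1$ also has this form, with $\phi=(x_1-x_2)\,h_0'(s+\vartheta x_1+\vartheta x_2)$. This is negative for $x_1<x_2$, which proves (R.3).

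By Theorem 1, the kernel of $T_\vartheta$ is a finite-dimensional space of smooth functions. Here it is defined by the equations $\mathbb Eh(s+\vartheta V_b)=0$, $b=1,2$, so it is invariant under differentiation. It is therefore nontrivial exactly when its complexification contains an exponential $e^{\lambda z}$. This happens exactly when $\mathbb Ee^{\lambda\vartheta V_1}=\mathbb Ee^{\lambda\vartheta V_2}=0$ for some $\lambda\in\mathbb C$. □
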